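# The Almost Sure Stability Margin of Linear Networked Control Systems: A Sharp Power Law in the Order of the Unmodelled Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much unmodelled dynamics an almost surely stable networked control system can tolerate. The plant and controller are linear, transmissions are periodic with zero-order holds, and scheduling and packet dropouts are generated by a finite irreducible Markov chain. Let $\kappa$ be the supremum of the orders of the moments that decay exponentially. Let $r_n$ be the almost sure stability margin, in a weighted $H_\infty$ norm, against stable time-invariant additive plant perturbations of order at most $n$. We prove that $r_n=n^{1/2-1/\kappa+o(1)}$ if $1<\kappa<2$. If $\kappa>2$, the margin is bounded below independently of $n$. If $\kappa<1$, it vanishes already at order four: arbitrarily small fourth-order perturbations make the loop diverge exponentially with probability one. The same law holds for every almost surely stable minimal discrete-time Markov jump linear system driven by such a chain, with no invertibility or positivity assumption. A scalar example exhibits all three regimes.

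## 1. Introduction

In a networked control system (NCS), feedback passes through a channel that may lose packets. The emulation approach designs the controller without the network and then bounds the maximum allowable transmission interval (MATI) in terms of a few gains of the plant and controller [1, 2, 3]. For random dropouts, Ren et al. [4] obtain an explicit MATI that guarantees uniform global asymptotic stability in probability (UGASp). They define admissible protocols by a first-moment condition and need a second-moment condition for the MATI, although their conclusion involves no moment at all. This raises the question of whether moment conditions are only a convenience of the proof.

The literature offers two points of view. For a single known system, moment conditions are conservative. Almost sure stability corresponds to moments of arbitrarily small order [5], and trajectories can converge while their mean and variance diverge [6]. The price is a heavy tail [7, 8, 9]. For uncertain systems, stability radii and small-gain theorems are mostly formulated in mean square [10, 11], while the almost sure conditions we know of, such as [12], are only sufficient. The Lyapunov exponent is upper semicontinuous, so almost sure stability survives small changes in the system matrices. This says nothing about neglected dynamics, which add states.

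In this paper we show that, for linear NCSs with periodic Markovian transmissions, the moments of the closed loop determine how much neglected dynamics its almost sure stability can withstand. If the first moment grows exponentially, two arbitrarily weak, lightly damped resonances destabilize the loop. If the first moment decays exponentially and the second grows exponentially, the margin is positive at every order $n$ and decays as a power of $n$, whose exponent we find exactly. If the second moment decays exponentially, the usual small-gain argument gives a margin independent of $n$. The two critical values $\kappa=1,2$ are treated only in part.

The lower bound combines small gain with a multiplier theorem of Coifman, Rubio de Francia and Semmes [13]. The main work is to construct the destabilizing systems. A filter with Rudin–Shapiro signs [14] spreads rare large excursions over time and thereby destabilizes the first moment. Two resonators then turn this into almost sure growth. The second mechanism is related to the Derrida–Hilhorst singularity [15], established for positive $2\times2$ matrices in [16]; see also [17]. Our matrices have arbitrary signs and may be singular. We handle the resulting cancellations with a convergence estimate for Lyapunov exponents, built on Herman's subharmonicity method [18] and the avalanche principle of Goldstein and Schlag [19].

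Section 2 collects preliminaries and Section 3 gives the model. Section 4 describes the large excursions caused by the channel. Section 5 contains the main theorem, Section 6 a case study, and Section 7 the conclusion. The two constructions are proved in the appendices.

## 2. Preliminaries

$\mathbb T$ is the unit circle, and integrals over it use normalized measure. $\Lambda^jM$ is the $j$-th exterior power of $M$. The letters $K,c$ denote positive constants that may change from line to line. When a small parameter $\varepsilon$ and a large parameter $R$ are present, $K$ and $c$ may depend on $\varepsilon$ but not on $R$. Numbered constants, and those implied in $O(\varepsilon)$ and $O(\sqrt\varepsilon)$, depend only on the system.

Fix a finite strongly connected directed multigraph whose edges carry positive transition probabilities. The associated Markov chain is at the vertex $\sigma_k$ at time $k$ and then takes the edge $\theta_k$. Let $\mathfrak F_k$ be generated by $\sigma_0,\theta_0,\dots,\theta_{k-1}$. We write $\mathbf E_\sigma$ for expectation given $\sigma_0=\sigma$. The nonzero $k$-step transition probabilities are bounded below uniformly in $k$.

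A *jump system* $\Sigma$ has the form
$$z_{k+1}=A_kz_k+B_kw_k,\qquad v_k=C_kz_k+D_kw_k,\tag{1}$$
where the real matrices depend only on $\theta_k$. The state space may depend on the vertex. The system is *scalar* if $w$ and $v$ are scalar. Put
$$\Phi(t,s)=A_{t-1}\cdots A_s,\qquad h(t,s)=C_t\Phi(t,s+1)B_s\ \ (s<t),\qquad h(s,s)=D_s.$$

**Definition 1.** For the stationary chain, let
$$\chi=\lim_k\tfrac1k\mathbf E\log\|\Phi(k,0)\|,\qquad g(p)=\lim_k\tfrac1k\log\mathbf E\|\Phi(k,0)\|^p .$$
The *moment index* is $\kappa=\sup\{p>0:g(p)<0\}$, with $\sup\varnothing=0$.

The following facts are standard consequences of submultiplicativity. The exponent $\chi$ is the almost sure growth rate of $\|\Phi(k,0)\|$. Thus $\chi<0$ gives almost sure exponential stability and UGASp, while $\chi>0$ gives almost sure exponential divergence from almost every initial state. The function $g$ is convex and $g(p)/p\downarrow\chi$ as $p\downarrow0$, so $\chi<0$ if and only if $\kappa>0$. If $0<\kappa<\infty$, then $g$ is finite, negative on $(0,\kappa)$ and positive on $(\kappa,\infty)$. For each $0<p<\kappa$,
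$$\mathbf E_\sigma\|\Phi(k,0)\|^p\le Ke^{-ck}.\tag{2}$$
Conversely, summability of these moments implies $g(p)<0$. If the matrices depend holomorphically on a complex parameter, $\chi$ is subharmonic in that parameter.

A family of subspaces, one at each vertex, is *invariant* if every edge maps the subspace at its tail into the subspace at its head. Let $\mathcal R$ be the smallest invariant family containing the ranges of the matrices $B$. Let $\mathcal N$ be the largest one annihilated by the matrices $C$. The *minimal part* of $\Sigma$ is the system induced on $\mathcal R/(\mathcal R\cap\mathcal N)$; it has the same $h$. The *hidden parts* are the restriction to $\mathcal R\cap\mathcal N$ and the quotient by $\mathcal R$. The system is *minimal* if both are zero.

**Proposition 1.**

(i) For a block triangular system, $g$ and $\chi$ are the maxima, and $\kappa$ is the minimum, of their values on the diagonal blocks.

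(ii) In a minimal system, every path can be extended by a bounded number of edges at each end so that the norm of its transition matrix is at most $K$ times that of the end-to-end response $h$ of the extension. In particular, $g(p)=\limsup_k\frac1k\log\mathbf E\|h(k,0)\|^p$.

(iii) For any edge-dependent matrices $G$ and $F$, the first hidden part is a restriction of $A+GC$ and the second is a quotient of $A+BF$.

*Proof.* With two blocks, the off-diagonal block of $\Phi(k,0)$ is a sum of $k$ terms. Each involves transitions of the two diagonal blocks over disjoint time intervals. The Markov property gives (i) for $g$, and hence for $\chi$ and $\kappa$. In a minimal system, finitely many columns of matrices $\Phi(t,s+1)B_s$ span the state space at each vertex, and finitely many rows of matrices $C_t\Phi(t,s)$ span its dual. This gives (ii). Item (iii) follows from the definitions. ∎

We use basic potential theory [20] and three further facts.

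**(F1)** A nonnegative superharmonic function $\psi$ on a fixed annulus around $\mathbb T$ satisfies $\int_{\mathbb T}\psi\le K\min_{\mathbb T}\psi$. If $\psi$ is nonnegative and superharmonic on $|\zeta|<2$, its Fourier coefficients on $\mathbb T$ satisfy $|\hat\psi(j)|\le K\psi(0)/(1+|j|)$.

Both bounds follow from the Riesz representation. Harnack's inequality handles the harmonic part and the Green functions whose pole stays away from $\mathbb T$, respectively from the closed unit disc. The remaining Green functions have Fourier coefficients $O(1/(1+|j|))$ and are bounded below at the point of comparison.

**(F2)** (Remez inequality [21, Theorem 5.1.2].) If a trigonometric polynomial of degree $m$ has modulus at most $1$ outside a set of measure $s\le1/4$, then its modulus is at most $e^{Kms}$ everywhere, with $K$ absolute. The complex case follows by taking the squared modulus.

**(F3)** Let $1<p<\infty$, $q\ge2$ and $|1/p-1/2|<1/q$. A bounded function of bounded $q$-variation is a Fourier multiplier of $L^p(\mathbb R)$, with norm at most $K$ times the sum of its supremum and its $q$-variation [13]. The Plancherel–Pólya sampling theorem [22] transfers this to multipliers of $\ell_p(\mathbb Z)$.

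## 3. Stochastic Model for NCS with Unmodelled Dynamics

### 3.1. Networked Control Configuration

Consider the plant and controller
$$\begin{aligned}\dot x_{\rm p}&=A_{\rm p}x_{\rm p}+B_{\rm p}\hat u,& y&=C_{\rm p}x_{\rm p}+w,\qquad w=\Delta\hat u,\\ \dot x_{\rm c}&=A_{\rm c}x_{\rm c}+B_{\rm c}\hat y,& u&=C_{\rm c}x_{\rm c}+D_{\rm c}\hat y .\end{aligned}\tag{3}$$
The unmodelled dynamics $\Delta(s)=C_\Delta(sI-A_\Delta)^{-1}B_\Delta$ are real, with $A_\Delta$ Hurwitz. Their *order* is the size of $A_\Delta$, and their norm is
$$\|\Delta\|=\sup_{\omega\in\mathbb R}\|(1+i\omega)\Delta(i\omega)\|.$$
The weight is needed because $y$ is sampled. This norm is the $\mathcal L_2$ gain from $\hat u$ to $(w,\dot w)$.

**Assumption 1.** Transmissions occur at $t_k=k\tau$, and $\hat y,\hat u$ are constant between them. At $t_k$ they are updated, in this order, by
$$\hat y^+=(I-S^y_k)\hat y+S^y_ky,\qquad \hat u^+=(I-S^u_k)\hat u+S^u_ku .$$
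The diagonal $0$–$1$ matrices $S^y_k,S^u_k$ depend only on $\theta_k$. Every component is updated on at least one edge.

### 3.2. Jump Model and Stability Margin

Put $z_k=(x_{\rm p},x_{\rm c},\hat y,\hat u)(t_k^-)$, $w_k=w(t_k)$ and $v_k=\hat u(t_k^+)$. At the transmission times, (3) is a jump system $\Sigma$ in feedback with the zero-order-hold equivalent $\Delta_{\rm d}$ of $\Delta$. The system $\Delta_{\rm d}$ is stable, strictly proper and of the same order. Since $\sum_k|w(t_k)|^2\le K\int(|w|^2+|\dot w|^2)$,
$$\|\Delta_{\rm d}\|_\infty\le K\|\Delta\|.\tag{4}$$

**Definition 2.** Let $\chi(\Delta)$ be the exponent of this loop. The *almost sure stability margin at order $n$* is
$$r_n=\inf\{\|\Delta\|:\ \Delta\text{ has order at most }n,\ \chi(\Delta)\ge0\}.$$

The next proposition shows that the modes responsible for the moment index are never hidden from $\Delta$.

**Proposition 2.** Let Assumption 1 hold and let $\chi(0)<0$. Then $\Sigma$ and its minimal part have the same moment index.

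*Proof.* The feedback $w=-C_{\rm p}x_{\rm p}$ cuts the loop at the plant output, and an output injection cuts it at the plant input. Both cut systems are block triangular with diagonal blocks $e^{A_{\rm p}\tau}$, $e^{A_{\rm c}\tau}$, $I-S^y_k$ and $I-S^u_k$. By Proposition 1(iii), the hidden parts are block triangular, and their diagonal blocks are restrictions or quotients of these four.

The last two blocks have index $\infty$. An invariant family of a constant invertible matrix is mapped bijectively along every edge, because the graph is strongly connected. The norm of an induced transition matrix therefore depends only on the initial vertex and the length of the path, so its index is $0$ or $\infty$. The value $0$ is excluded by $\chi(0)<0$. Hence both hidden parts have index $\infty$, and Proposition 1(i) applies. ∎

## 4. Bursts Generated by Stochastic Channels

In this section $\Sigma$ is scalar and minimal, with $0<\kappa<\infty$. We show that a gain of size $R$ occurs with probability about $R^{-\kappa}$, and can be taken to be localized in both input and output time.

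Fix a vertex $\sigma_*$, put $p_0=\kappa/2$, and choose $c_0>0$ with $\mathbf E_\sigma\|\Phi(k,0)\|^{p_0}\le Ke^{-p_0c_0k}$. A path is *$\varepsilon$-quiet* if $\|\Phi(t,s)\|\le R^\varepsilon e^{-c_0(t-s)}$ on all its subintervals. By Markov's inequality, a path of length $O(\log R)$ is $\varepsilon$-quiet with probability $1-o(1)$.

**Proposition 3.** For every small $\varepsilon>0$ and all large $R$, there are integers $s_0<t_0<L\le K_0\log R$ with $s_0,\,L-t_0\ge2c_0^{-1}\log R$, and a set $\mathcal W$ of closed paths of length $L$ at $\sigma_*$, with the following properties. The probability of $\mathcal W$ given $\sigma_0=\sigma_*$ is at least $R^{-\kappa-\varepsilon}$, and on $\mathcal W$
$$|h(t_0,s_0)|\ge R,\qquad \|\Phi(t,s)\|\le R^{1+\varepsilon}e^{-c_0(|s-s_0|+|t-t_0|)}+R^\varepsilon\quad(0\le s\le t\le L).\tag{5}$$

*Proof.* Let $\varepsilon'$ be small compared with $\varepsilon$. Take $p>\kappa$ close to $\kappa$ at which $g$ is differentiable. Then $g(p)>0$ and $g'(p)>0$. For any $\delta>0$, Markov's inequality with exponents slightly above and below $p$ shows that the event
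$$\left|k^{-1}\log\|\Phi(k,0)\|-g'(p)\right|\le\delta$$
carries all but an exponentially small fraction of $\mathbf E\|\Phi(k,0)\|^p$. For large $k$ its probability is thus at least $e^{-kp(g'(p)+\delta)}$.

Choose $\delta$ small, and take the least $k$ with $e^{k(g'(p)-\delta)}\ge KR$. By Proposition 1(ii) and the pigeonhole principle, there is a set of paths with common endpoints and common length $m+1=O(\log R)$ on which $|h(m,0)|\ge R$. It has probability at least $R^{-\kappa-\varepsilon'}$.

Now let $p=\kappa-\varepsilon'$. For $1\le s\le t\le m$, the Markov property gives
$$\mathbf E_\sigma\left[\|\Phi(m,t)\|^{p_0}\|\Phi(t,s)\|^{p}\|\Phi(s,1)\|^{p_0}\right]\le Ke^{-p_0c_0(s+m-t)}.$$
On our set, the product of these three norms is at least $cR$. After discarding at most half of its probability by Markov's inequality, we have for all such $s,t$
$$R^{p_0}\|\Phi(t,s)\|^{p-p_0}\le Km^2R^{\kappa+\varepsilon'}e^{-p_0c_0(s+m-t)}.$$
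Hence $\|\Phi(t,s)\|\le R^{1+O(\varepsilon')}e^{-c_0(s+m-t)}$, and this extends to $0\le s\le t\le m+1$. Taking $s=t$ gives $m\le2c_0^{-1}\log R$.

Finally, attach an $\varepsilon'$-quiet path from $\sigma_*$ at the beginning and one to $\sigma_*$ at the end. Give each the least admissible length exceeding $2c_0^{-1}\log R$. This costs a constant factor in probability, and submultiplicativity gives (5). ∎

We call the paths in $\mathcal W$ *bursts*. The *pulse* $H$ of a burst equals $h(t,s)$ when $s\le t$ and $|s-s_0|+|t-t_0|\le c_0^{-1}\log R$, and is zero otherwise. By (5), within a burst,
$$|H(t,s)|\le KR^{1+\varepsilon}e^{-c_0(|s-s_0|+|t-t_0|)},\qquad |h-H|,\ \|\Phi(t,0)\|,\ \|\Phi(L,s)\|\le KR^\varepsilon.\tag{6}$$

Define $\hat H(\mu,\mu')=\sum_{s,t}H(t,s)\mu^{-t}\mu'^s$ and $\hat H_0(\mu)=\sum_sH(t_0,s)\mu^s$. After multiplication by monomials, both are bounded by $M=R^{1+2\varepsilon}$ when each variable lies in the annulus $|\log|\mu||<c_0/2$. Both have modulus at least $R$ at some point of the torus or circle. Applying (F1) in each variable gives
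$$\int_{\mathbb T^2}\log\frac M{|\hat H|}\le O(\varepsilon)\log R,\qquad\int_{\mathbb T}\log\frac M{|\hat H_0|}\le O(\varepsilon)\log R,\tag{7}$$
with nonnegative integrands. So a burst has nearly its full gain at most frequencies.

## 5. Robustness Analysis

We can now state the main result.

**Theorem 1.** Consider the NCS (3) under Assumption 1. Suppose that the nominal loop has $\chi(0)<0$, and let $\kappa$ be its moment index.

(i) If $\kappa>2$, then $\inf_nr_n>0$.

(ii) If $1<\kappa<2$, then $r_n>0$ for every $n$, and
$$\lim_{n\to\infty}\frac{\log r_n}{\log n}=\frac12-\frac1\kappa .$$

(iii) If $\kappa<1$, then $r_n=0$ for every $n\ge4$.

The lower bound in (ii) also holds for $\kappa=2$, and the upper bound also holds for $\kappa=1$. All upper bounds are achieved by perturbations of a single entry of the plant for which $\chi(\Delta)>0$.

The same statements hold for any jump system (1) with $\chi<0$, where $\kappa$ is the index of its minimal part and the perturbations are stable strictly proper discrete-time systems with the $H_\infty$ norm.

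The upper bounds come from the following two constructions.

**Proposition 4.** Let $\Sigma$ be scalar and minimal with $0<\kappa<1$, and let $\varepsilon_0>0$. There are $\mu_1,\mu_2,b_1,b_2\in\mathbb T$, $\delta\in(0,1/2)$ and a real $\zeta$ with $|\zeta|\le\varepsilon_0\delta$ such that the loop with
$$\Delta_{\rm d}(z)=\zeta\sum_{j=1}^4\frac{(1-\delta)\mu_jb_j}{z-(1-\delta)\mu_j},\qquad \mu_{j+2}=\bar\mu_j,\quad b_{j+2}=\bar b_j\quad(j=1,2),\tag{8}$$
has $\chi>0$.

*Proof.* See Appendices A and B. ∎

**Proposition 5.** Let $\Sigma$ be scalar and minimal with $1\le\kappa<2$. For every small $\varepsilon>0$ and all large $R$ there is a real filter
$$\Delta_{\rm d}(z)=\frac{Q(z)}{1-R^{-\varepsilon}z^{-N}},\qquad Q(z)=\sum_{k=1}^{N-1}Q_kz^{-k},\tag{9}$$
with $N\le R^\kappa$ odd and $\|Q\|_\infty\le R^{\kappa/2-1+O(\sqrt\varepsilon)}$, such that the loop has either $\chi>0$ or moment index in $(0,1)$.

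*Proof.* See Appendix C. ∎

*Proof of Theorem 1.* The loop is block triangular. Its diagonal blocks are the hidden parts of $\Sigma$, which have negative exponents, and the loop formed with the minimal part. By Propositions 1 and 2 we may take $\Sigma$ minimal. For the same reason, the sign of the exponent does not depend on which stable realization of $\Delta_{\rm d}$ is used.

**Step 1: Lower bounds.** Let $1\le p<\kappa$. Since $w_s$ is $\mathfrak F_s$-measurable, (2) gives
$$\|z_t\|_{L^p}+\|v_t\|_{L^p}\le Ke^{-ct}|z_0|+K\sum_{s\le t}e^{-c(t-s)}\|w_s\|_{L^p}.$$
So $\Sigma$ has a finite gain $\gamma_p$ in the norm $(\sum_k\mathbf E|\cdot|^p)^{1/p}$, uniformly over finite horizons. If the $\ell_p$ gain of $\Delta_{\rm d}$ is below $1/\gamma_p$, the small-gain argument makes the $p$-th moments of the loop summable, and hence $\chi(\Delta)<0$. With $p=2$ and (4), this proves (i).

Now let $1<p<\kappa\le2$. The real and imaginary parts of an entry of $\Delta_{\rm d}$ are either constant on $\mathbb T$ or take each value at most $2n$ times. The entry therefore has total variation at most $8n\|\Delta_{\rm d}\|_\infty$, and $q$-variation at most $Kn^{1/q}\|\Delta_{\rm d}\|_\infty$. By (F3) and (4), $r_n\ge cn^{-1/q}$ whenever $1/p-1/2<1/q\le1/2$. Letting $p\uparrow\kappa$ gives the lower bound in (ii).

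**Step 2: Upper bounds in discrete time.** By Proposition 1(ii), some entry of $h$ has a minimal realization of index $\kappa$. We perturb only that channel, so we may take $\Sigma$ scalar and minimal. For $\kappa<1$ use (8), whose $H_\infty$ norm is at most $4\varepsilon_0$.

For $1\le\kappa<2$, use (9) with $R=(n-4)^{1/\kappa}$. If the resulting loop has $\chi>0$, we are done. Otherwise its index lies in $(0,1)$. Regard this loop as a jump system $\Sigma_1$ with output $v$ and an external input added to $w$. A feedback cancels the output of the filter, and an output injection cancels its input. Each leaves a cascade of index $\kappa\ge1$.

By Proposition 1, the minimal part of $\Sigma_1$ therefore has index in $(0,1)$. Adding an arbitrarily small term (8) makes the exponent positive. The total order is at most $n$, and the norm is at most $n^{1/2-1/\kappa+O(\sqrt\varepsilon)}$.

**Step 3: Return to continuous time.** The function $\sum_ja_j/(z-e^{\lambda_j\tau})$ is the zero-order-hold equivalent of
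$$\Delta(s)=\sum_j\frac{\lambda_j}{e^{\lambda_j\tau}-1}\cdot\frac{a_j}{s-\lambda_j}.$$
Choose the $\lambda_j$ in conjugate pairs with $|\operatorname{Im}\lambda_j|\le\pi/\tau$. For (8) this gives $\|\Delta\|\le K\varepsilon_0$.

The poles of (9) are the $N$-th roots of $R^{-\varepsilon}$. By the maximum principle for $z^NQ(z)$, the residues are at most $R^\varepsilon\|Q\|_\infty/N$ in modulus. The $\lambda_j$ have real part at most $-1/(N\tau)$ and imaginary parts spaced by $2\pi/(N\tau)$. Summing gives $\|\Delta\|\le KR^\varepsilon\|Q\|_\infty\log N$. Since $\varepsilon$ and $\varepsilon_0$ are arbitrary, the proof is complete. ∎

**Corollary 1.** Under Assumption 1, suppose that $\chi(\Delta)\le0$ for all $\Delta$ in a norm-open set of perturbations of unrestricted order, and that $\chi(\Delta_0)<0$ for some member $\Delta_0$. Then the loop with $\Delta_0$ has moment index at least $2$.

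*Proof.* Absorb $\Delta_0$ into the plant and apply Theorem 1. ∎

Thus no almost sure stability test that tolerates small unmodelled dynamics can certify a transmission interval at which the second moment grows exponentially.

**Remark 1.** For jump systems, every moment of order $p\in[1,2]$ has a similar meaning. If perturbations of unrestricted order are measured by their $\ell_p$ gain, the margin is positive for $\kappa>p$ and zero for $\kappa<p$. The first statement is Step 1. For the second, (8) has $\ell_p$ gain at most $4\varepsilon_0$. Interpolation between $\ell_1$ and $\ell_2$ bounds the gain of the filter in Appendix C by $K|\rho|J^{1/p}\le R^{\kappa/p-1+O(\sqrt\varepsilon)}$. □

## 6. Case Study: A Scalar Plant with Bernoulli Dropouts

Assumption 1 covers random access with independent losses, Round-Robin scheduling with losses, and finite-state Markov loss channels. It excludes state-dependent schedules such as Try-Once-Discard. All three regimes of Theorem 1 already occur with one lossy link.

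Take $\dot x_{\rm p}=ax_{\rm p}+\hat u$, $y=x_{\rm p}+w$ and $u=-\frac32a\hat y$, with $a\tau=\log2$. The actuator is always updated, and sensor packets are lost independently with probability $f$. If consecutive successes are $j$ steps apart, the nominal state is multiplied by $m_j=\frac32-2^{j-1}$. Put
$$\psi(p)=\sum_{j\ge1}(1-f)f^{j-1}|m_j|^p .$$
The sum of $|z_k|^p$ over such an interval is comparable to $|m_jx_{\rm p}|^p$, where $x_{\rm p}$ is the state at its start. Hence $g(p)<0$ exactly when $\psi(p)<1$. Summation gives
$$\psi(2)-1=\frac{18f-3}{4(1-2f)(1-4f)}\quad(f<\tfrac14),\qquad \psi(1)-1=\frac{4f^2+2f-1}{2(1-2f)}\quad(f<\tfrac12).$$
Also $|m_1|=|m_2|=\frac12$ and $|m_j|<2^{j-1}$ for $j\ge3$. This gives $\psi'(0)<0$ at $f=\frac12$, and by monotonicity for all smaller $f$. The nominal loop is therefore UGASp throughout the following table.

| Dropout probability | Moment index | Margin |
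|---|---|---|
| $f<1/6$ | $\kappa>2$ | $\inf_n r_n>0$ |
| $1/6<f<(\sqrt5-1)/4$ | $1<\kappa<2$, with $\psi(\kappa)=1$ | $r_n=n^{1/2-1/\kappa+o(1)}$ |
| $(\sqrt5-1)/4<f\le1/2$ | $0<\kappa<1$ | $r_4=0$ |

## 7. Conclusion

For linear NCSs with periodic Markovian transmissions, the moment index determines how the almost sure stability margin scales with the order of the unmodelled dynamics. The first moment is the threshold for robustness at a fixed order $n\ge4$, the second is the threshold for robustness at all orders, and a sharp power law holds between them. We have not decided whether a fixed order can destabilize when $\kappa=1$, whether $r_n\to0$ when $\kappa=2$, or whether order four can be lowered. State-dependent protocols and nonlinear plants are also left open.

## Appendix A. A Convergence Estimate for Lyapunov Exponents

Finite products always bound a Lyapunov exponent from above. The following claim gives a converse after averaging over a complex parameter, and it allows singular matrices.

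**Claim 1.** For $\varepsilon\in(0,1)$ and $q\ge2$ there are $\eta_0,K>0$ with the following property. Let $M_j(\zeta)$ be i.i.d. square matrix polynomials taking countably many values. Put $P_m=M_m\cdots M_1$ and $N_j=\max_{|\zeta|\le2}\log^+\|M_j(\zeta)\|$. Suppose that, for some $0<\eta\le\eta_0$,
$$\|P_m(0)\|\ge1\ \text{ for all }m,\qquad\mathbf E(N_1+N_1^2)\le\eta,\qquad\mathbf P\{\|\Lambda^2M_1(\zeta)\|>\eta^2\}\le\eta\quad(\zeta\in\mathbb T).$$
Let $\chi_M(\zeta)$ be the Lyapunov exponent. Then for every power of two $m$,
$$\int_{\mathbb T}\mathbf E\log\|P_m\|\le m\int_{\mathbb T}\chi_M+K(\eta m^\varepsilon+m\eta^q).\tag{A.1}$$

*Proof.* Replace $M_j$ by $e^{-N_j}M_j$, which changes both sides equally. The matrices are now contractions for $|\zeta|\le2$. The function $Y_n=-2^{-n}\log\|P_{2^n}\|$ is nonnegative and superharmonic there, and
$$Y_n(0)\le S_n:=2^{-n}\textstyle\sum_{j\le2^n}N_j .$$
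We ignore the countably many $\zeta$ at which some product vanishes. With $Y_n'$ the independent copy formed from the next $2^n$ factors, write
$$Y_{n+1}=\tfrac12(Y_n+Y_n')+\phi_n,\qquad0\le\phi_n\le Y_{n+1}.$$

The increasing limit $\bar Y=\lim\mathbf EY_n=-\chi_M$ is superharmonic, with $\bar Y(0)\le\eta$. By (F1) and the Hausdorff–Young inequality, $\int_{\mathbb T}\bar Y^q\le K\eta^q$. For $\mathcal B=\{\zeta\in\mathbb T:\bar Y>1/2\}$ this yields
$$\sum_n\int_{\mathcal B}\mathbf E\phi_n\le\int_{\mathcal B}\bar Y\le K\eta^q.\tag{A.2}$$
Put $e_n=\int_{\mathbb T}\mathbf E\phi_n$, $f_n=\int_{\mathbb T}\mathbf E\phi_n^2$ and $v_n=\int_{\mathbb T}\operatorname{Var}Y_n$. Note that $\sum e_n\le\eta$.

**Step 1: Second moments.** By (F1), $|\hat\phi_n(j)|\le\min\{\int\phi_n,\ KS_{n+1}/(1+|j|)\}$. Parseval's identity gives $\int\phi_n^2\le KS_{n+1}\int\phi_n$. Moreover $\int\phi_n\le S_{n+1}$, and
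$$\mathbf E[S_{n+1}^2;\,S_{n+1}>2\eta]\le4\operatorname{Var}S_{n+1}\le K\eta2^{-n}.$$
Therefore
$$f_n\le K\eta(e_n+2^{-n}).\tag{A.3}$$
By (F1) and independence, for any $t>0$,
$$v_0\le K\eta,\qquad v_{n+1}\le\tfrac{1+t}2v_n+(1+t^{-1})f_n.\tag{A.4}$$

**Step 2: The avalanche inequality.** Contractions $U,V,W$ satisfy
$$\|WV\|\,\|VU\|\le\|WVU\|\,\|V\|+4\|\Lambda^2V\|.$$
To see this, write $V=s_1ab^*+E$ with unit vectors $a,b$ and $\|E\|=s_2$, where $s_1,s_2$ are the two largest singular values. The left side is at most $s_1^2|Wa||U^*b|+3s_1s_2$, and $s_1|Wa||U^*b|\le\|WVU\|+s_2$.

Let $U_1,\dots,U_4$ be consecutive products of $k=2^n$ factors. Two applications of this inequality give
$$\|U_4U_3\|\|U_3U_2\|\|U_2U_1\|\le\|U_4U_3U_2U_1\|\|U_3\|\|U_2\|+4\|\Lambda^2U_2\|+4\|\Lambda^2U_3\|.\tag{A.5}$$

Fix $\zeta\in\mathbb T\setminus\mathcal B$. Consider the event that the three norms on the left are at least $e^{-2k}$, and that at least half of the factors of each of $U_2,U_3$ satisfy $\|\Lambda^2M_j\|\le\eta^2$. By Chebyshev's inequality it fails with probability at most $12\operatorname{Var}Y_{n+1}+K\eta/k$.

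On this event the last two terms of (A.5) sum to at most $8\eta^k$, which is at most $8e^6\eta$ times the left side. Taking logarithms gives $\phi_{n+1}\le\frac12\tilde\phi_n+K\eta/k$, where $\tilde\phi_n$ is the copy of $\phi_n$ formed from $U_2,U_3$. Off the event we use $\phi_{n+1}\le\phi_{n+1}^2+1$. Hence
$$e_{n+1}\le\tfrac12e_n+f_{n+1}+12v_{n+1}+K\eta2^{-n}+\int_{\mathcal B}\mathbf E\phi_{n+1}.\tag{A.6}$$

**Step 3: Summation.** Let $\omega_n=\min(2^n,m)^{1-\varepsilon}$ and $\mathcal E=\sum\omega_ne_n<\infty$. Choose $t$ with $(1+t)2^{-\varepsilon}<1$. Then (A.3) and (A.4) give $\sum\omega_n(f_n+v_n)\le K\eta(1+\mathcal E)$. By (A.2) and (A.6),
$$\mathcal E\le2^{-\varepsilon}\mathcal E+K\eta(1+\mathcal E)+Km^{1-\varepsilon}\eta^q.$$
For small $\eta_0$ this gives $\mathcal E\le K(\eta+m^{1-\varepsilon}\eta^q)$. Finally,
$$\int_{\mathbb T}\mathbf E\log\|P_m\|-m\int_{\mathbb T}\chi_M=m\sum_{2^n\ge m}e_n\le m^\varepsilon\mathcal E.\qquad∎$$

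## Appendix B. Proof of Proposition 4

Put $F=\operatorname{diag}(\mu_j)$ and $b=(b_j)$, and realize (8) as
$$\xi_{k+1}=(1-\delta)F(\xi_k+\zeta bv_k),\qquad w_k=\mathbf 1^\top\xi_k .$$
Let $\chi(\zeta,\delta)$ be the exponent of the loop for complex $\zeta,\delta$. Suppose that the proposition fails. Then $\chi(\zeta,\delta)\le0$ for all $\mu,b$ and all real $\zeta,\delta$ with $0<\delta<1/2$ and $|\zeta|\le\varepsilon_0\delta$. We derive incompatible upper and lower bounds for the undamped exponent $\chi(\zeta,0)$. All constants are uniform in $\mu,b$.

**Step 1: An upper bound.** Choose $p\in(0,\kappa)$ with $a:=(1+p)/2>\kappa$, which is possible because $\kappa<1$. The function $W(\sigma,z)=\sum_k\mathbf E_\sigma|\Phi(k,0)z|^p$ is subadditive in $z$ and comparable to $|z|^p$. For $|\zeta|\le r\le1$ and $|\delta|\le1$,
$$\begin{aligned}\mathbf E_\sigma W(\sigma_1,z_1)&\le W(\sigma,z_0)-|z_0|^p+K|\xi_0|^p,\\ |\xi_1|^p&\le(1+|\delta|+Kr^p)|\xi_0|^p+Kr^p|z_0|^p.\end{aligned}$$
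Using the Lyapunov function $|\xi|^p+Kr^pW$, we obtain $\chi(\zeta,\delta)\le K(|\delta|+r^p)$.

Fix a real $\zeta$ with $|\zeta|=r$ small. As a function of $\delta$, the exponent is at most $Kr^p$ on the disc $|\delta|\le r^p$ and at most $0$ on the slit $[r/\varepsilon_0,r^p]$. In the slit disc, the circle has harmonic measure at most $Kr^{(1-p)/2}$ as seen from $0$. Thus $\chi(\zeta,0)\le K|\zeta|^a$ for real $\zeta\in[-1,1]$.

On the upper and lower halves of the unit disc, compare with a multiple of the harmonic function $\operatorname{Re}(\mp i\zeta)^a\ge\cos(\pi a/2)|\zeta|^a$. This gives
$$\chi(\zeta,0)\le K|\zeta|^a\qquad(\zeta\in\mathbb C,\ |\zeta|\le1).\tag{B.1}$$

**Step 2: Independent blocks.** Let $\delta=0$, replace $\zeta$ by $r\zeta$, and use the coordinates $(\xi,\sqrt r\,z)$. For $|\zeta|\le2$ the loop matrix is $\operatorname{diag}(F,A_k)+O(\sqrt r)$. Start the chain at $\sigma_*$, and cut time into blocks of $l=\lceil c_1\log(1/r)\rceil$ returns to $\sigma_*$. Let $M_j(\zeta)$ be the fourth exterior power of the transition matrix over the $j$-th block. These matrices are i.i.d., and $\|P_m(0)\|\ge1$.

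Except with probability $Ke^{-cl}$, the first block has duration $T_1\le Kl$ and $\|\Phi(T_1,0)\|\le e^{-cl}$. Its transition matrix is then within $\sqrt rK^l+e^{-cl}$ of $\operatorname{diag}(F^{T_1},0)$. For small $c_1$, this puts $M_1$ within $r^c$ of a rank-one matrix of norm one. In all cases $N_1\le KT_1$, and $\mathbf ET_1^4\le Kl^4$. By Cauchy–Schwarz, Claim 1 applies for small $r$ with $\eta=r^\nu$, where $\nu\in(0,1)$ depends only on $\Sigma$.

Put $\beta=\min(\nu,\kappa)/8$ and take $\varepsilon$ small. From now on let $p=\kappa-\varepsilon$ and $r=R^{-1+\sqrt\varepsilon}$. Choose a power of two $m$ with $n:=ml\in[R^{\kappa-\beta},2R^{\kappa-\beta}]$. The duration $n'$ of the first $m$ blocks lies in $[n,K_1n]$ except with probability $e^{-cn}$.

Let $X(\zeta)$ be the determinant of the $\xi$-to-$\xi$ block of the transition over $[0,n')$. It is an entry of $P_m$, and $X(0)=1$. Jensen's formula and Claim 1, with $q$ large, give
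$$(\log2)\,\mathbf P\{X\text{ has a zero in }|\zeta|\le\tfrac12\}\le Kn\max_{|\zeta|=r}\chi(\zeta,0)^++R^{-2\beta}.\tag{B.2}$$

**Step 3: Isolating one burst.** In the variable $F^{-k}\xi_k$, the block defining $X$ is
$$I+\sum_{j\ge1}(r\zeta)^j\sum_{0\le s_1\le t_1<\dots<s_j\le t_j<n'}\ \prod_{i=j}^1h(t_i,s_i)F^{-t_i}b\mathbf 1^\top F^{s_i}.\tag{B.3}$$
This change of variable preserves the determinant because $\det F=1$.

Let $Z_j$ be the inner sum with $n'$ replaced by $K_1n$ and each factor replaced by $|h(t_i,s_i)|$. The intervals are disjoint and $p<1$, so (2) gives $\mathbf EZ_j^p\le(Kn)^j$. Since $nr^p\le R^{-\beta+O(\sqrt\varepsilon)}$, Markov's inequality shows that $\sum_{j\ge2}(4r)^jZ_j\le R^{-\beta/4}$ except with probability $R^{-3\beta/2}$. This sum bounds the terms $j\ge2$ of (B.3) for $|\zeta|\le1$.

For a multiple $u$ of $L$ with $u+L\le n$, let $G_u$ be the event that $[u,u+L)$ carries a burst and that its translated pulse $H$ satisfies
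$$\sum_{0\le s\le t<K_1n}|h(t,s)-H(t,s)|\le R^{1-\beta/2}.$$
Given the burst, this sum has $p$-th moment at most $K(n+L^2R^\varepsilon)$, by (2) and (6). Hence $\mathbf P(G_u)\ge cR^{-\kappa-\varepsilon}$. The events $G_u$ are disjoint, since a second burst would contribute at least $R$ to the sum.

Remove the exceptional events above from their union. We obtain an event $G$, not depending on $\mu,b$, with $\mathbf P(G)\ge R^{-\beta-2\varepsilon}$. On $G$, the matrix (B.3) equals $I+r\zeta\mathcal K+O(R^{-\beta/4})$, where $\mathcal K_{ij}=b_i\hat H(\mu_i,\mu_j)$. As $\|r\mathcal K\|\le R^{O(\sqrt\varepsilon)}$,
$$X(\zeta)=\det(I+r\zeta\mathcal K)+o(1)\quad\text{uniformly on }|\zeta|\le1.\tag{B.4}$$

**Step 4: The burst creates a zero.** Fix an outcome in $G$, and write $H_{ij}=r\hat H(\mu_i,\mu_j)$. By (7), for at least half of the pairs $(\mu_1,\mu_2)$,
$$|H_{12}H_{21}|\ge R^{2\sqrt\varepsilon-O(\varepsilon)}\ge R^{\sqrt\varepsilon}.$$
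Then one of $H_{11}$, $H_{22}$ and $H_{11}H_{22}-H_{12}H_{21}$ has modulus at least $R^{\sqrt\varepsilon/3}$. These are the coefficients of $\zeta b_1$, $\zeta b_2$ and $\zeta^2b_1b_2$ in $\det(I+r\zeta\mathcal K)$.

A trigonometric polynomial with boundedly many terms exceeds half of its $L^2$ norm on a set of measure at least $c$. So, for a set of $(\mu_1,\mu_2,b_1,b_2)\in\mathbb T^4$ of measure at least $c$, the polynomial $\det(I+r\zeta\mathcal K)$ has a coefficient that tends to infinity with $R$.

This polynomial has degree at most four and constant term one. It therefore has a zero in $|\zeta|<1/4$, and its modulus is at least $c$ on some circle about $0$ with radius in $[1/4,1/2]$. By (B.4) and Rouché's theorem, $X$ has a zero in $|\zeta|\le1/2$.

By Fubini's theorem there is a deterministic choice of $\mu,b$ for which such a zero exists with probability at least $cR^{-\beta-2\varepsilon}$. Now (B.2) gives
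$$\max_{|\zeta|=r}\chi(\zeta,0)\ge R^{-\kappa-3\varepsilon}=r^{\kappa+O(\sqrt\varepsilon)}.$$
Since $a>\kappa$, this contradicts (B.1) for small $\varepsilon$ and large $R$. ∎

## Appendix C. Proof of Proposition 5

Choose an integer $d\sim\log^2R$ that is congruent to $1$ modulo the period of the chain. Choose a power of two $J$ with $T:=Jd\in[R^{\kappa-\varepsilon},2R^{\kappa-\varepsilon}]$, and put $N=2T+1$. With the Rudin–Shapiro signs $a_j=\pm1$ [14],
$$Q(z)=\rho\sum_{j=J}^{2J-1}a_jz^{-jd}\quad\text{satisfies}\quad\|Q\|_\infty\le|\rho|\sqrt{2J}.$$
Realize (9) as
$$\xi_k=v_k+R^{-\varepsilon}\xi_{k-N},\qquad w_k=\rho\sum_ja_j\xi_{k-jd}.$$
The state of the loop is $X_k=(z_k,\xi_{k-1},\dots,\xi_{k-N})$. Steps 1–3 show that the loop has $g(1)>0$ at
$$\rho=\rho_*:=R^{-1+K_2\sqrt\varepsilon}$$
if $K_2$ is large enough. Step 4 settles the sign of $\chi$.

**Step 1: A value function.** Suppose that the loop has $g(1)\le0$. Then
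$$V(\sigma,X_0)=\sum_{k\ge0}(1-1/T)^k\,\mathbf E_\sigma|X_k|$$
is finite and is a norm in $X_0$. Write $V_k=V(\sigma_k,X_k)$. Since $(1-1/T)^kV_k$ is a nonnegative supermartingale,
$$\mathbf EV_S\le KV_0\quad\text{for every stopping time }S\le2T.\tag{C.1}$$

Call a state *fresh* if all but the $L$ most recent entries of its register vanish, with $L$ from Proposition 3. Let $V_*>0$ be the minimum of $V$ over all vertices and fresh unit vectors. Start the loop at a minimizer.

For $0\le k<T-L$ we have $w_k=0$ and $\xi_k=C_k\Phi(k,0)z_0$. Let $L_1=\lceil K_3\log R\rceil$. Put $f_k=\xi_k$ for $-L\le k<L_1$ and $f_k=0$ otherwise. By observability and (2), for $K_3$ large the event
$$G=\{\|f\|_2\ge c,\ \|\Phi(L_1,0)\|\le R^{-4}\}\in\mathfrak F_{L_1}$$
has probability at least $c$. We now condition on $\mathfrak F_{L_1}$, within $G$. The filter will return $J$ separated copies of $\pm\rho f$ to the system, and we let a burst amplify one of them.

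**Step 2: Aligning a burst with the waveform.** By (7), $|\hat H_0|\ge R^{1-O(\sqrt\varepsilon)}$ outside a set of measure $\sqrt\varepsilon$. By (F2), the polynomial $\sum_kf_k\mu^{-k}$ has modulus at least $R^{-O(\sqrt\varepsilon)}\|f\|_2$ somewhere outside that set. The product of the two polynomials has $O(\log R)$ coefficients. Hence for each burst there is a shift $n_0$, with $|n_0|\le2L+L_1$, such that
$$\Big|\sum_sH(t_0,s)f_{n_0+s}\Big|\ge R^{1-O(\sqrt\varepsilon)}\|f\|_2.\tag{C.2}$$
By the pigeonhole principle, one shift works for a set $\mathcal W_f\subset\mathcal W$ whose probability $\pi_f$ satisfies
$$R^{-\kappa-2\varepsilon}\le\pi_f\le R^{-\kappa+\varepsilon/2}.$$
The upper bound follows from (2), because $|h(t_0,s_0)|\ge R$. In particular, $T\pi_f\to0$ and $J\pi_f\ge R^{-4\varepsilon}$.

A *slot* is an interval $[u,u+L)$ with $u=jd+n_0$ and $J<j\le3J/2$, for which $\sigma_u=\sigma_*$ has positive conditional probability. The slots are disjoint, and by the choice of $d$ there are at least $cJ$ of them. Let $S$ be the end of the first slot that carries a path in $\mathcal W_f$, or $2T$ if there is none. Set $S=2T$ off $G$. Then $S$ is a stopping time.

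**Step 3: Comparing a burst with a quiet path.** Let $G_u\in\mathfrak F_u$ be the event that $\sigma_u=\sigma_*$, that no earlier slot carries a path in $\mathcal W_f$, and that
$$\sum_{L_1\le k\le u}\|\Phi(k,L_1)\|\le R,\qquad\sum_{L_1\le s\le u}\|\Phi(u,s)\|\le R^\varepsilon.$$
By (2) and $T\pi_f\to0$, its conditional probability is at least $c$.

For $k<u+L$, the input $w_k$ depends only on register values with index below $2T/3$. Such values are free responses or initial data, and on $G_u$ those with index at least $L_1$ have absolute sum at most $KR^{-3}$. Since $d\gg L+L_1$, on $G_u$ we have
$$|w_k|\le2\rho\|f\|_2,\qquad|z_u|\le KR^\varepsilon\rho\|f\|_2,\qquad w_{u+s}=\rho a_jf_{n_0+s}+O(\rho R^{-3})\quad(0\le s<L).$$

Continue from time $u$ in two ways: along a burst in $\mathcal W_f$, and along an $\varepsilon$-quiet closed path of length $L$. The input on the slot is the same in both cases. By (6) and (C.2), the first continuation gives $|v_{u+t_0}|\ge\rho R^{1-O(\sqrt\varepsilon)}\|f\|_2$. The second gives $|v_{u+t_0}|\le\rho R^{3\varepsilon}\|f\|_2$.

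The two states at time $u+L$ thus differ by a fresh vector of norm at least $\Gamma:=\rho R^{1-O(\sqrt\varepsilon)}$. By the triangle inequality,
$$\Gamma V_*\le V(\sigma_*,X^{\rm burst})+V(\sigma_*,X^{\rm quiet}).$$
Quiet closed paths have probability at least $c$. We may therefore choose one for which the last term is at most $K\mathbf E[V_{u+L}\mid\mathfrak F_u]$.

Multiply by the probability of the burst, sum over $\mathcal W_f$, integrate over $G_u$, and sum over the slots. A burst in $\mathcal W_f$ following $G_u$ forces $S=u+L$, so
$$cJ\pi_f\Gamma V_*\le\mathbf E[V_S\mid\mathfrak F_{L_1}]+K\pi_f\sum_{k\le2T}\mathbf E[V_k\mid\mathfrak F_{L_1}].$$
Integrating over $G$ and using (C.1) yields $\rho R^{1-O(\sqrt\varepsilon)}V_*\le KV_*$. The constant in the exponent does not depend on $K_2$. For $K_2$ large this is false as $R\to\infty$. Hence $g(1)>0$ at $\rho_*$.

**Step 4: The sign of the exponent.** Let $\chi(\rho)$ be the exponent of the loop for complex $\rho$, and put $\rho_1=R^\varepsilon\rho_*\le1$. Every real $\rho$ with $|\rho|\le\rho_1$ gives the required bound on $\|Q\|_\infty$. We are done if $\chi(\rho)>0$ for one such $\rho$, so suppose that $\chi\le0$ on $[-\rho_1,\rho_1]$.

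A passage through the filter takes at least $T$ steps. The $k$-step transition matrix therefore has degree at most $1+k/T$ in $\rho$, and $\chi(\rho)-T^{-1}\log^+|\rho|$ is bounded above. Comparison with the Green function of $\mathbb C\setminus[-\rho_1,\rho_1]$ gives
$$\chi(\rho)\le T^{-1}\log(1+\sqrt2)<1/T\qquad(|\rho|\le\rho_1).$$

Put $\alpha=\varepsilon\log R/(2N)$. For $|\rho|\le R^{-6}$, the impulse response $\delta_k$ of the filter satisfies
$$\sum_k|e^{\alpha k}\delta_k|^{1/2}\le KJR^{\varepsilon/4-3}\to0,$$
and its free response decays like $e^{-2\alpha k}$. By (2) and subadditivity of the square root, $\Sigma$ has bounded gain for the functional $\sum_k\mathbf E|e^{\alpha k}\cdot|^{1/2}$, uniformly for large $R$. The small-gain argument gives $\chi(\rho)\le-\alpha$ on this disc.

The maximum of a subharmonic function on a circle is convex in the logarithm of the radius. Applied between the radii $R^{-6}$ and $\rho_1$, this gives
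$$\chi(\rho_*)\le1/T-\varepsilon\alpha/6<0$$
for large $R$. Together with $g(1)>0$, this shows that the loop at $\rho_*$ has moment index in $(0,1)$. ∎
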